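# Independent Instruments: Completeness, Identified Sets and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear instrumental variable (IV) regression is motivated by an instrument that is independent of the additive error, but it is usually solved with a conditional mean alone. We determine what independence guarantees when the law of treatment and instrument (the first stage) is given, the structural function is bounded, and the confounding is arbitrary.

For every first stage, independence guarantees identification if and only if bounded completeness holds. This requires allowing errors with stretched-exponential tails. Bounded errors suffice when the first-stage density ratio is bounded above and below. Under that condition, finitely many functions can be observationally equivalent if and only if their *least space*, a notion from polynomial interpolation, is mean independent of the instrument. This describes all identified sets that are finite up to constants, and all identified sets of finite-valued treatments. For finite-valued instruments we describe arbitrary identified sets, up to an arbitrarily small change of the first stage.

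With a known first stage and stretched-exponential errors, independence improves the minimax risk of a linear functional over a bounded symmetric convex class by at most a universal factor. For bounded kernels with smoothness $\beta$ and polynomial ill-posedness $a$, the classical rate $n^{-\beta/(2\beta+2a+1)}$ remains optimal when the eigenfunctions are complete. Otherwise the rate is never faster than $n^{-\beta/(2\beta+2a)}$, and some designs come close to this bound.

## 1 Introduction

When a treatment $X$ and an outcome $Y$ share hidden causes, the effect of one on the other is commonly estimated with an instrument $Z$. In studies of schooling and earnings, for example, season of birth shifts years of education and is regarded as randomly assigned [1]. Such an argument makes $Z$ *independent* of the error in $Y=f(X)+\varepsilon$. Most methods keep only the consequence $\mathbb E[\varepsilon|Z]=0$. They then need a completeness condition and must solve an ill-posed inverse problem [3–6].

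The DualIV method of Muandet, Mehrjou, Lee and Raj [2] raises the hope that these costs can be avoided. It assumes independence and uses a dual function that depends on the outcome as well as the instrument. Its authors argue that continuity of the first stage can replace completeness, and suggest that using the outcome may improve accuracy under strong confounding. Behind both points lies a question that concerns every algorithm: *given the first stage, what does independence guarantee, whatever the confounder may be?*

In this paper, we show that it guarantees point identification in exactly the cases where the conditional mean does. Its real effect is on the *shape* of the ambiguity. Under the conditional mean, the identified set is an affine space. Under independence, any two points of that space can remain indistinguishable, but three collinear points often cannot. Our main theorem says exactly which finite configurations can. Estimation follows the same pattern. Ill-posedness is a property of pairs of functions, and it survives. The entropy factor in the minimax risk is a property of large families, and in special designs it can be almost removed.

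Section 2 introduces the model and reviews related work. Section 3 treats identification, Section 4 treats estimation, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Instrumental variable regression

Let $X$ and $Z$ take values in Polish spaces and let $Y$ be real. The *first stage* is the law of $(X,Z)$. We write $P_z$ for the law of $X$ given $Z=z$, $\mathbb E_z$ for its expectation, and $Tf(z)=\mathbb E_z f(X)$. The model is
$$Y=f(X)+\varepsilon,\qquad \varepsilon\perp\!\!\!\perp Z,\tag{1}$$
with $f$ bounded and measurable. Functions that agree $P_X$-almost everywhere are identified. Every such law arises from a randomized instrument: take $(\varepsilon,U)$ as the hidden confounder, with $U$ an independent uniform variable, and generate $X$ from $(Z,\varepsilon,U)$.

The *identified set* of a law $P$ of $(X,Y,Z)$ is
$$\mathcal S(P)=\{f\text{ bounded}:\ Y-f(X)\perp\!\!\!\perp Z\}.$$
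Equivalently, $f\in\mathcal S(P)$ when $\mathbb E\,u(Y-f(X),Z)=0$ for every bounded dual function $u$ that satisfies $\mathbb E\,u(e,Z)=0$ for all $e$. The set is a union of lines $f+\mathbb R$. When $Y$ is integrable, the normalization $\mathbb E\varepsilon=0$ picks one point on each line. We say that $f$ is *point identified* if there is only one line.

The functions that the instrument cannot detect in the mean form the space
$$\mathcal N=\{\ell\text{ bounded}:\ T\ell\text{ is constant}\}.$$
*Bounded completeness* says that $\mathcal N$ contains only constants. Some results use the following condition.

**Assumption 1 (Overlap).** The densities $\rho_z=dP_z/dP_X$ exist and satisfy $c_0\le\rho_z\le1/c_0$ for some $c_0>0$.

### 2.1 Previous work

Under $\mathbb E[\varepsilon|Z]=0$, completeness is equivalent to identification [3]. Minimax rates are due to Hall and Horowitz [4] and Chen and Reiss [5], and to Meunier et al. [6] for kernel methods. The usual least favourable laws have $Y=Tf(Z)+\text{noise}$. Their error contains $Tf(Z)-f(X)$, which generally depends on $Z$, so they give no lower bound in model (1).

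Estimators that use independence appear in [7–10]. Dunker et al. [7] and Saengkyongam et al. [10] discuss laws for which independence identifies $f$ and the conditional mean does not. Torgovitsky [12] obtains identification from discrete instruments by also restricting how the treatment is generated.

The closest work is by Loh [11], who proves that identification is generic in suitable classes of joint laws. For a binary instrument and a $K$-valued treatment, he bounds the number of solutions by $K!$ under relevance and moment conditions. His Theorem 3.4 constructs two solutions whenever $K\ge3$ and all first-stage probabilities are positive. That result is the finite precursor of our Theorem 1.

**Tools from other fields.** Least spaces were introduced by de Boor and Ron [13] for exponentials of linear functions. Kwapień's theorem, fully proved in [14], writes a bounded centred variable as a difference of two identically distributed variables. We need their common law to be the same for every value of the instrument. We also use Donoho's modulus argument [15] and the trace inequality behind the Welch bound [16].

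## 3 Identification

### 3.1 Completeness cannot be dropped

**Theorem 1.** *For every first stage, bounded completeness holds if and only if $f$ is point identified under every law in model (1) with that first stage.*

*Moreover, for each $\gamma\in(0,1)$ there is a symmetric density $p$, with $\int e^{c|y|^\gamma}p(y)\,dy<\infty$ for some $c>0$, that has the following property. For every first stage and every $h$ with $|h|\le1$ and $Th=0$, there is a law with that first stage under which $Y-h(X)$ and $Y+h(X)$ are each independent of $Z$ and each have density $p$.*

Thus even knowing the error law does not help. Without a condition on the first stage, the tails cannot be made exponential.

**Proposition 2.** *There is a first stage that is not boundedly complete, yet for which $f$ is point identified whenever $\mathbb E e^{c|\varepsilon|}<\infty$ for some $c>0$.*

This exception disappears under overlap, as we show next.

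### 3.2 The least space

Suppose that $f_1,\dots,f_N$ all belong to $\mathcal S(P)$. Then every integrable sum $\sum_iu_i(Y-f_i(X))$ is mean independent of $Z$. If the outcome cancels from the sum, we obtain a restriction on the first stage alone.

**Definition 3.** Let $\mathcal G=\{f_1,\dots,f_N\}$ be a set of bounded functions. Its *least space* is
$$\mathcal L(\mathcal G)=\Big\{\ell:\ \ell(x)=\sum_{i=1}^Nu_i\big(y-f_i(x)\big)\text{ for all }y,\text{ for some polynomials }u_1,\dots,u_N\Big\}.$$
Its *closure* $\overline{\mathcal G}$ consists of the bounded $f$ with $e^{wf}\in\operatorname{span}\{e^{wf_1},\dots,e^{wf_N}\}$ for all sufficiently small real $w\ne0$.

Both objects depend on the first stage only through the null sets of $P_X$, and $\dim\mathcal L(\mathcal G)\le N$. Our main result says that the restrictions found by cancelling the outcome are the only ones.

**Theorem 4.** *Fix a first stage that satisfies Assumption 1 and has non-constant $Z$. For a non-empty finite set $\mathcal G$ of bounded functions, the following are equivalent.*

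*(a) $\mathcal L(\mathcal G)\subset\mathcal N$.*

*(b) $\mathcal G\subset\mathcal S(P)$ for some law $P$ with this first stage.*

*(c) $\mathcal G\subset\mathcal S(P)$ for some such law with bounded $Y$.*

*(d) $\mathcal S(P)=\overline{\mathcal G}$ for some law $P$ with this first stage.*

*A non-empty identified set has the form $\overline{\mathcal G}$ whenever it is finite up to constants, or $X$ takes finitely many values.*

### 3.3 Interpreting the least space

**Simplices.** Suppose that $1,f_2-f_1,\dots,f_N-f_1$ are linearly independent. They belong to $\mathcal L(\mathcal G)$, so by the dimension bound they span it. Such functions can therefore be confused under independence exactly when they can be confused under the conditional mean.

For example, let $(X,Z)$ have density $1+\frac12\cos(\pi x)\cos(\pi z)$ on $[0,1]^2$. The functions $0$ and $\cos(2\pi x)$ can then be confused, with a bounded outcome. Continuity of the first stage therefore cannot replace completeness, contrary to the suggestion in [2].

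**Lines.** For $N$ distinct points $f+t_ih$, the least space is $\operatorname{span}\{1,h,\dots,h^{N-1}\}$. Indeed, the $k$-th divided difference of $t\mapsto(y-f-th)^k$ is $(-h)^k$. Conversely, setting $y=f(x)$ shows that every element is a function of $h$. If $h$ takes at most $N$ values, these powers span all such functions, and otherwise the dimension bound applies. So a line can carry $N$ solutions exactly when the first $N-1$ conditional moments of $h(X)$ are constant.

**Discrete treatments.** We obtain the sharp form of Loh's bound, with no moment assumption on the error.

**Corollary 5.** *Let $Z$ be binary, let $X$ take $K\ge2$ values, and let Assumption 1 hold. Put $\nu_x=P_1(\{x\})-P_0(\{x\})$, and suppose that no proper non-empty subfamily of the $\nu_x$ sums to zero. Then every identified set has at most $(K-1)!$ elements up to constants. If $K-1$ of the $\nu_x$ are equal, some law attains this number.*

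### 3.4 Infinite sets

A single confounder can hide all the undetected directions at once.

**Proposition 6.** *Under Assumption 1, there is a law with the given first stage such that $0\in\mathcal S(P)$ and the centred elements of $\mathcal S(P)$ span an $L^2$-dense subspace of $\{h\text{ bounded}:Th=0\}$.*

For an arbitrary set $\mathcal G$, let $\mathcal V(\mathcal G)\subset L^\infty(P_X\otimes dy)$ be the weak-\* closed span of the functions $u(y-f(x))$ with $u$ bounded and $f\in\mathcal G$. Let $\mathcal L^*(\mathcal G)$ consist of its elements that do not depend on $y$. Call $\mathcal G$ *saturated* if it contains every bounded $f$ with $\mathcal V(\{f\})\subset\mathcal V(\mathcal G)$.

**Theorem 7.** *Let $Z$ be non-constant and finite-valued, and let $\eta\in(0,1)$. A non-empty set $\mathcal G$ of bounded functions is the identified set of a law with first stage $(1-\eta)P_z+\eta Q$, for some probability measure $Q\ll P_X$, if and only if $\mathcal G$ is saturated and $\mathcal L^*(\mathcal G)\subset\mathcal N$.*

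The modification adds a fraction $\eta$ of units whose treatment law does not depend on the instrument. It leaves $\mathcal N$ unchanged.

## 4 Minimax rates

Fix a first stage, known to the statistician, a class $\mathcal F$, and a seminorm $\|\cdot\|_*$. Let $R_{\rm mean}(n)$ be the minimax value of $\mathbb E\|\hat f-f\|_*$ from $n$ i.i.d. observations, over $f\in\mathcal F$ and errors with
$$\mathbb E[\varepsilon|Z]=0,\qquad\mathbb E[e^{|\varepsilon|^{1/2}}|Z]\le2.\tag{2}$$
Let $R_{\rm ind}(n)\le R_{\rm mean}(n)$ be the same quantity with $\varepsilon\perp\!\!\!\perp Z$ added. Ill-posedness is measured by the modulus
$$\omega(\delta)=\sup\{\|h\|_*:\ h\in\mathcal F,\ \|Th\|_2\le\delta\}.$$

**Theorem 8.** *There are universal constants $c,C>0$ with the following property. For every first stage, every seminorm, and every symmetric convex class $\mathcal F$ of functions bounded by one,*
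$$R_{\rm ind}(n)\ge c\,\omega(n^{-1/2}).$$
*If $\|h\|_*=|\Lambda(h)|$ for a linear functional $\Lambda$, then also $R_{\rm mean}(n)\le C\,\omega(n^{-1/2})$.*

The upper bound is attained by $n^{-1}\sum_iu(Z_i)Y_i$. For linear functionals, a dual function of the instrument alone is therefore optimal up to a constant.

We now take the $L^2(P_X)$ loss and the unit ball of a reproducing kernel Hilbert space.

**Assumption 2.** The functions $\psi_j$ are orthonormal in $L^2(P_X)$, the kernel $\sum_jj^{-2\beta}\psi_j(x)\psi_j(x')$ is bounded, and for some $a>0$,
$$\mathcal F=\Big\{\sum_j\theta_j\psi_j:\sum_jj^{2\beta}\theta_j^2\le1\Big\},\qquad\Big\|T\sum_j\theta_j\psi_j\Big\|_2^2\asymp\sum_jj^{-2a}\theta_j^2.$$

**Theorem 9.** *Under Assumption 2,*
$$n^{-\beta/(2\beta+2a)}\lesssim R_{\rm ind}(n)\le R_{\rm mean}(n)\asymp n^{-\beta/(2\beta+2a+1)}.$$

*(i) If the $\psi_j$ form a basis of $L^2(P_X)$, then $R_{\rm ind}(n)\asymp R_{\rm mean}(n)$, for all $a$ and $\beta$.*

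*(ii) For every $\kappa\in(0,1)$ there is a $\beta$ such that, for all sufficiently large $a$, some kernel and first stage satisfying Assumptions 1 and 2 have $R_{\rm ind}(n)\lesssim n^{-\beta/(2\beta+2a+\kappa)}$.*

The rate for $R_{\rm mean}$ is classical [4, 5]. Part (i) covers universal kernels, the kind used in [2]. In part (ii), the instrument has a weak effect on the means of the features and a stronger effect on their higher moments. Outcome-dependent dual functions then confine $f$ to a set of small entropy, whatever the confounder, and the conditional mean selects from that set.

## 5 Conclusion

This paper describes what an independent instrument guarantees for a given first stage. Independence replaces neither completeness nor the modulus of ill-posedness. It restricts which families of functions can be confused, and under overlap the least space describes that restriction exactly for finite families.

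The results have limits. The impossibility statements are worst-case over confounders, so they are compatible with generic identification [11]. Structural functions are bounded throughout, and the upper bounds use a known first stage. The designs in Theorem 9(ii) are specially constructed, with large $\beta$ and $a$, and we do not claim that the estimator is computationally efficient. Two open directions are (i) an explicit description of $\mathcal L^*$ for infinite sets, and (ii) a version of Theorem 7 that keeps the first stage fixed.

## Broader impact

Randomizing an instrument does not by itself justify a flexible causal model. When completeness fails, a claim of identification through higher moments rests on properties of the confounder, and these should be stated.

## A Proofs

For $v\in L^1(P_X\otimes dy)$, define
$$\Pi_fv(e)=\int v(x,e+f(x))\,P_X(dx).$$
If $q_z$ is the density of $(X,Y)$ given $Z=z$, then $\Pi_fq_z$ is the conditional density of $Y-f(X)$. Hence $f\in\mathcal S(P)$ exactly when $\Pi_fq_z$ does not depend on $z$. Statements about $x$ and $z$ hold almost everywhere.

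### A.1 Exponential form of the least space

Let $\mathcal E$ consist of those finite real combinations
$$e(w;x)=\sum_{i=1}^N\sum_{k\ge0}\lambda_{ik}w^{-k}e^{wf_i(x)}$$
that have no pole at $w=0$. Since the polar parts cancel, Taylor's formula lets us replace each $w^{-k}e^{wf_i}$ with $k\ge1$ by
$$\frac{f_i^k}{(k-1)!}\int_0^1(1-t)^{k-1}e^{twf_i}\,dt.\tag{3}$$

**Lemma 10.** *(i) $\mathcal L(\mathcal G)=\{e(0;\cdot):e\in\mathcal E\}$.*

*(ii) This space has dimension $R\le N$. If $\ell_j=e_j(0)$, $j\le R$, is a basis, then $e^{wf_i}\in\operatorname{span}_j e_j(w)$ for all $i$ and all small real $w$.*

*(iii) For every law $P$, the inclusion $\mathcal G\subset\mathcal S(P)$ implies $\mathcal L(\mathcal G)\subset\mathcal N$ and $\overline{\mathcal G}\subset\mathcal S(P)$.*

*Proof.* (i) Write $u_i(t)=\sum_k\lambda_{ik}(-t)^k/k!$. For $j\ge0$, the coefficient of $(-y)^j/j!$ in $\sum_iu_i(y-f_i)$ equals the coefficient of $w^{-j}$ in $e$.

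(ii) If the $e_j(0)$ are linearly independent, so are the $e_j(w)$ for small $w$. This gives $R\le N$.

If $e\in\mathcal E$ and $e(0)=\sum_jc_j\ell_j$, then $(e-\sum_jc_je_j)/w\in\mathcal E$. Iterating from $e=e^{wf_i}$ shows that its distance to $\operatorname{span}_je_j(w)$ is $O(|w|^k)$ for every $k$. The Gram determinant of $(e^{wf_i},e_1,\dots,e_R)$ is analytic in real $w$ and vanishes to infinite order at zero. It is therefore identically zero.

(iii) For $e\in\mathcal E$ and real $s\ne0$, the variable $\mathbb E[e^{\mathrm isY}e(-\mathrm is;X)|Z]$ is a combination of the conditional characteristic functions of the residuals, so it is constant. Let $s\to0$. By (3) and bounded convergence, $e(0)\in\mathcal N$.

Now let $f\in\overline{\mathcal G}$. Choose a largest subfamily of the $e^{wf_i}$ that is linearly independent for some real $w$. Its bilinear Gram determinant $\Gamma(w)$ is entire and not identically zero. Cramer's rule gives entire functions $c_i$ with
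$$\Gamma(w)e^{wf}=\sum_ic_i(w)e^{wf_i}$$
for small real $w$, and hence for all complex $w$. Thus $\mathbb E[e^{\mathrm is(Y-f(X))}|Z]$ is constant whenever $\Gamma(-\mathrm is)\ne0$. These $s$ are dense, so $f\in\mathcal S(P)$. ∎

### A.2 Proofs of Theorem 1 and Proposition 2

**Lemma 11.** *For $\gamma\in(0,1)$ and $\eta>0$, there is a positive, bounded, symmetric density $p$ with $\int e^{c|y|^\gamma}p<\infty$ for some $c>0$, such that $|p^{(k)}|\le\eta^kp$ for all $k$.*

*Proof.* For $1<s<1/\gamma$, there are even cutoff functions in the Gevrey class of order $s$ [17, Theorem 1.3.5]. Their Fourier transforms, and the derivatives of those transforms, decay like $\exp(-c|y|^{1/s})$. We obtain a function $r$ with $\hat r=1$ on $[-1,1]$ and, by squaring, a symmetric density $k_0$ with $\hat k_0$ supported in $[-1,1]$. Both $|r'|$ and $k_0$ are integrable against $e^{|y|^\gamma}$.

Let $p_0\propto k_0*e^{-|\cdot|^\gamma}$. Then $p_0(y-t)\le e^{|t|^\gamma}p_0(y)$ and $p_0^{(k)}=r'*p_0^{(k-1)}$. Induction gives $|p_0^{(k)}|\le L^kp_0$ with $L=\int|r'(t)|e^{|t|^\gamma}dt$. Rescaling by $L/\eta$ gives $p$. ∎

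Suppose that $g(w)=\sum_kg_kw^k$ has real coefficients and is analytic and bounded by $M$ on $|w|\le r$, where $r>\eta$. Set $g(D)p=\sum_kg_kp^{(k)}$. Cauchy's estimate and Taylor's formula give
$$|g(D)p-g(0)p|\le\frac{M\eta}{r-\eta}\,p,\qquad\int g(D)p=g(0),\qquad(g(D)p)(\cdot+t)=(e^{tw}g)(D)p.\tag{4}$$
In the first bound, $M$ may be replaced by the average of $|g|$ over $|w|=r$. From now on we take $\eta=1/80$ unless stated otherwise.

**Lemma 12.** *Let $b(w;x,z)$ be measurable, analytic on $|w|\le1/8$ with real coefficients, and satisfy $b(0;x,z)=1$ and $|b-1|\le1/4$. For $|h|\le1$, put $A_h(w;z)=\mathbb E_z[b\,e^{wh}]$. There are laws $Q_h$ with the given first stage, under which $Y-h(X)$ has density $p$ and is independent of $Z$, such that*
$$\mathrm{KL}(Q_h\|Q_{h'})\le\mathbb E\ \operatorname*{avg}_{|w|=1/8}|A_h(w;Z)-A_{h'}(w;Z)|^2.$$

*Proof.* We have $|A_h-1|\le\frac54e^{1/8}-1<\frac12$. Hence $g_h=b/A_h$ satisfies $|g_h|\le5/2$ and $|g_h-g_{h'}|\le5|A_h-A_{h'}|$. By (4), $g_h(D)p$ is a probability density that is at least $p/2$. Use it as the density of $Y$ given $(x,z)$.

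The density of $Y-h(X)$ given $z$ is then $(\mathbb E_z[e^{wh}g_h])(D)p=p$. By (4) again, the densities for $h$ and $h'$ differ by at most $\frac59p\operatorname{avg}|A_h-A_{h'}|$. Bounding KL by the chi-squared divergence finishes the proof. ∎

*Proof of Theorem 1.* If $f_1,f_2\in\mathcal S(P)$, then $f_1-f_2\in\mathcal N$ by Lemma 10(iii). So completeness is sufficient.

For the converse, take any $h$ with $|h|\le1$ and define
$$b=\frac{1+\alpha(w;z)h(x)}{\cosh(wh(x))},\qquad\alpha(w;z)=\frac{\mathbb E_z[wh-\tanh(wh)]}{\mathbb E_z[h\tanh(wh)]},$$
with $\alpha=0$ if $v:=\mathbb E_zh^2=0$. For $|t|\le1/8$ we have $|\tanh t-t|\le|t|^3/2$. The numerator of $\alpha$ is therefore at most $|w|^3v/2$ in modulus, and the denominator is within $|w|^3v/2$ of $wv$. Thus $\alpha$ is analytic, $|\alpha|\le|w|^2$, and Lemma 12 applies. By the choice of $\alpha$,
$$A_{\pm h}=\mathbb E_z[(1+\alpha h)(1\pm\tanh(wh))]=1+\alpha\,Th(z)\pm w\,Th(z).$$
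Consequently,
$$\mathrm{KL}(Q_h\|Q_{-h})\le\|Th\|_2^2/16.\tag{5}$$
If $Th=0$, the two laws coincide. When completeness fails, a non-constant such $h$ exists. ∎

*Proof of Proposition 2.* Let $Z$ be uniform on $[1/3,2/3]$. Let $X=Z$ with probability $Z$, and $X=0$ otherwise. The solutions of $Th=0$ are given by $h(0)=c$ and $h(z)=c-c/z$, with $c\in\mathbb R$.

Suppose that $c\ne0$ and that $\varepsilon$ and $\varepsilon'=\varepsilon+h(X)$ are both independent of $Z$. Given $Z=z$, we have $e^{\mathrm ish(X)}=e^{\mathrm isc}$ at $s=2\pi z/c$. Hence $\mathbb Ee^{\mathrm is\varepsilon'}=e^{\mathrm isc}\,\mathbb Ee^{\mathrm is\varepsilon}$ on an interval. The exponential moment makes both sides analytic in a strip, so $\varepsilon'$ has the law of $\varepsilon+c$. This contradicts $\mathbb Eh(X)=0$. ∎

### A.3 Proof of Theorem 4

We need a device for imposing countably many restrictions with one perturbation.

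**Lemma 13.** *Let $v_*,v_1,v_2,\ldots\in L^1(P_X\otimes dy)$, let $N_k\ge\|v_k\|_1$, and let $\delta>0$. There is a series $v=\sum_j\tau_jv_{k(j)}(x,y-L_j)$ with $\sum_j|\tau_j|N_{k(j)}\le\delta$ and $\int v\,dy=0$, such that for bounded $f$,*
$$\Pi_f(v_*+v)=0\quad\Longrightarrow\quad\Pi_fv_k=0\text{ for all }k.$$

*Proof.* Let every $k$ occur infinitely often, in consecutive pairs with opposite non-zero coefficients that are small enough for the stated bound. Put $I_j=[L_j-2j,L_j+2j]$. Choose $L_j$ inductively so large that:

- $v_*$ has mass at most $|\tau_j|/j$ on $\{y\in I_j\}$;
- for each $i<j$, term $i$ on $I_j$ and term $j$ on $I_i$ each have mass at most $2^{-j}\min(|\tau_i|,|\tau_j|)$.

Everything other than term $j$ then has mass $o(|\tau_j|)$ on $I_j$. For $j\ge\|f\|_\infty$, the restriction of $\Pi_f(v_*+v)$ to $[L_j-j,L_j+j]$ involves only $y\in I_j$. If it vanishes, then $\int_{-j}^j|\Pi_fv_{k(j)}|=o(1)$. Let $j\to\infty$ with $k(j)=k$. ∎

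*Proof of Theorem 4.* Each of (c) and (d) implies (b), and (b) implies (a) by Lemma 10.

**Perturbations that the residuals do not see.** Let $\boldsymbol\ell$ and $\mathbf e(w)$ be the column vectors from Lemma 10(ii). Put
$$M(w)=\mathbb E[\mathbf e(w)\boldsymbol\ell^\top],\qquad\Delta(w)=\det M(w)/\det M(0).$$
Here $M(0)$ is an invertible Gram matrix. For bounded $u$, define
$$a_u(w;x)=\Delta(w)u(x)-\boldsymbol\ell(x)^\top\Delta(w)M(w)^{-1}\mathbb E[\mathbf e(w)u].$$
Then $\mathbb E[\mathbf e(w)a_u(w)]=0$. By Lemma 10(ii) and analyticity, $\mathbb E[a_u(w)e^{wf_i}]=0$ for all $w$ and $i$. If $u\perp\mathcal L(\mathcal G)$, then $a_u(0)=u$.

The entries of $\Delta M^{-1}$ are polynomials in those of $M$. By (3), it follows that $a_u(w;x)=\int e^{wt}\mu_{u,x}(dt)$, where the signed measures $\mu_{u,x}$ are supported in a fixed compact interval and have total variation at most $C\|u\|_\infty$. Let $k_B(y)=(B-|y|)_+/B^2$ and
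$$v_u(x,y)=\int k_B(y+t)\,\mu_{u,x}(dt).$$
For large $B$, this function vanishes outside $|y|\le2B$ and satisfies
$$\int v_u\,dy=a_u(0;x),\qquad|v_u-a_u(0;x)k_B|\le C\|u\|_\infty B^{-2}.\tag{6}$$
Taking Laplace transforms shows that, for bounded $f$,
$$\Pi_fv_u=0\iff\mathbb E[a_u(w)e^{wf}]=0\text{ for all }w.\tag{7}$$

**(a) implies (c).** Condition (a) says that $\rho_z-1\perp\mathcal L(\mathcal G)$. Let $U_B$ be the uniform density on $[-2B,2B]$, and put
$$q_z^0=\tfrac{c_0}2U_B+(1-c_0)k_B+v_{\rho_z-1}.$$
By (6), on $|y|\le2B$ we have
$$q_z^0\ge\frac{c_0}{8B}+(\rho_z-c_0)k_B-CB^{-2}\ge0$$
for large $B$. Also $\int q_z^0\,dy=\rho_z-c_0/2$, and $\Pi_{f_i}q_z^0$ does not depend on $z$ by (7). The densities $q_z^0+\frac{c_0}2U_B$ therefore prove (c).

**(a) implies (d).** Choose a bounded function $s$ with $\mathbb Es(Z)=0$ and $\mathbb Es(Z)^2=1$, and a sequence of bounded $u_k$ that is dense in $L^2(P_X)$. Take $N_k>0$ with $|v_{u_k}|\le N_kU_B$. Apply Lemma 13 to
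$$v_k=v_{u_k},\qquad v_*=\mathbb E[s(Z)q_Z^0],\qquad\delta=c_0/(2\|s\|_\infty).$$
There is a density $p_1(y)$, a mixture of translates of $U_B$, with $|s(z)v|\le\frac{c_0}2p_1$. Hence
$$q_z=q_z^0+\tfrac{c_0}2p_1+s(z)v$$
defines a law with the required first stage. Its identified set contains $\mathcal G$, and so contains $\overline{\mathcal G}$.

Conversely, if $f$ is in the identified set, then $\Pi_f(v_*+v)=\mathbb E[s(Z)\Pi_fq_Z]=0$. By Lemma 13 and (7), the function
$$\Delta e^{wf}-\mathbb E[e^{wf}\boldsymbol\ell]^\top\Delta M^{-1}\mathbf e(w)$$
is orthogonal to every $u_k$, so it is zero. Since $\Delta(0)=1$, this gives $f\in\overline{\mathcal G}$.

**The last assertion.** If $\mathcal S(P)$ is finite up to constants, let $\mathcal G$ be a set of representatives. If $X$ is finite-valued, let $\mathcal G\subset\mathcal S(P)$ be a largest set whose exponentials are linearly independent for some real $w$. By analyticity, they are independent for all small $w\neq0$. In both cases $\mathcal S(P)\subset\overline{\mathcal G}$, and Lemma 10(iii) gives equality. ∎

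### A.4 Proofs of Corollary 5 and Proposition 6

*Proof of Corollary 5.* By Theorem 4, any finite set of solutions also consists of solutions for a law with bounded $Y$. Normalize $f(K)=0$. As in [11], equate the $k$-th residual moments under the two instrument values, for $k=1,\dots,K-1$. These polynomial equations have leading forms $\pm\sum_{x<K}\nu_xf(x)^k$.

The leading forms have no common non-zero complex root. Otherwise, grouping equal non-zero coordinates and inverting a Vandermonde matrix would give a vanishing sum of the $\nu_x$ over a proper subset. Bézout's theorem now bounds the number of solutions by $(K-1)!$.

Suppose that $\nu_1=\dots=\nu_{K-1}$. Let $\mathcal G$ consist of the functions that vanish at $K$ and permute $\{1,\dots,K-1\}$. Every $e\in\mathcal E$ satisfies
$$\sum_{x<K}e(w;x)=e(w;K)\sum_{j<K}e^{wj}.$$
At $w=0$, this says that $\sum_x\nu_xe(0;x)=0$. So $\mathcal L(\mathcal G)\subset\mathcal N$, and Theorem 4 applies. ∎

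*Proof of Proposition 6.* Gram–Schmidt gives bounded orthonormal functions $g_k$ with $Tg_k=0$ whose span is dense in the stated space. Choose $t_k>0$ with $t_k\|g_k\|_\infty\le1$ and $\sum_kt_k\|g_k\|_\infty^3\le1/2$. For $|w|\le1$, put
$$r_k(w)=\frac{e^{wt_kg_k}-1}{wt_k}-g_k,\qquad K_wG=\sum_kg_k\,\mathbb E[G\,r_k(w)].$$
Since $|r_k(w)|\le|w|t_k\|g_k\|_\infty^2$, the operator $K_w$ has norm at most $|w|/2$ on $L^\infty$. Thus $G_z(w)=(I+K_w)^{-1}(\rho_z-1)$ is analytic and bounded by $2/c_0$.

It satisfies $\mathbb EG_z=0$ and $\mathbb E[G_zg_k]=-\mathbb E[G_zr_k]$, so $\mathbb E[G_ze^{wt_kg_k}]=0$. Take $\eta$ small in Lemma 11. By (4), $q_z=p+G_z(D)p$ is non-negative and has marginal $\rho_z$. The resulting identified set contains $0$ and every $t_kg_k$. ∎

### A.5 Proof of Theorem 7

Let $W=\{v\in L^1(P_X\otimes dy):\Pi_fv=0\text{ for all }f\in\mathcal G\}$, and let $\pi v=\int v\,dy$. Then $W^\perp=\mathcal V(\mathcal G)$ and $(\pi W)^\perp=\mathcal L^*(\mathcal G)$. Saturation says that $\Pi_fW=0$ implies $f\in\mathcal G$.

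**Necessity.** Adding independent Gaussian noise to $Y$ does not change the identified set, so we may assume that densities $q_z$ exist. Their differences belong to $W$. Hence $\Pi_fW=0$ implies $f\in\mathcal S(P)=\mathcal G$. Also $(1-\eta)(\rho_z-\rho_{z'})\in\pi W$, which gives $\mathcal L^*(\mathcal G)\subset\mathcal N$.

**Sufficiency.** The space $W$ is closed and invariant under translation in $y$. For $v\in W$, the convolution $v*k_B$ therefore lies in $W$, and it has the same marginal as $v$. Since $\|k_B(\cdot-t)-k_B\|_1\to0$ for each $t$, dominated convergence gives
$$\|v*k_B-(\pi v)k_B\|_1\to0\qquad(B\to\infty).\tag{8}$$
So $\pi$ induces an isometry from $W/(W\cap\ker\pi)$ into $L^1(P_X)$, and $\pi W$ is closed. The function $\rho_z-1$ annihilates $\mathcal L^*(\mathcal G)$. By Hahn–Banach, it equals $\pi v_z$ for some $v_z\in W$.

Put $r_z=v_z*k_B-(\rho_z-1)k_B$. Choose $s$ as in Section A.3. Apply Lemma 13 to a dense sequence in $W$ and to $v_*=\mathbb E[s(Z)\,v_Z*k_B]$, obtaining $v\in W$. Define
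$$q_z=(1-\eta)\big(k_B+v_z*k_B+s(z)v+m\big),\qquad m=\sum_{z'}|r_{z'}|+\|s\|_\infty|v|+tk_B.$$
By (8), for large $B$ and small $\delta$ we can choose $t\ge0$ so that $\|m\|_1=\eta/(1-\eta)$.

The $q_z$ are then probability densities with marginals $(1-\eta)(\rho_z+\pi m)$, which have the required form. Their differences lie in $W$, so the identified set contains $\mathcal G$. Lemma 13 and saturation give the reverse inclusion. ∎

### A.6 Proof of Theorem 8

Take $\gamma=1/2$ in Lemma 11. There is a universal $\lambda\in(0,1]$ such that multiplying $Y$ by $\lambda$ makes every law $Q_h$ satisfy (2), with structural function $\lambda h$.

Let $h\in\mathcal F$ with $\|Th\|_2\le n^{-1/2}$. By (5) and Pinsker's inequality, the $n$-fold products of $Q_h$ and $Q_{-h}$ are within $1/2$ in total variation. Every estimator therefore has risk at least $\lambda\|h\|_*/2$ at one of $\pm\lambda h$. This proves the lower bound.

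For the upper bound, suppose that $\omega=\omega(n^{-1/2})$ is finite, and let $\|\cdot\|_{\mathcal F}$ be the gauge of $\mathcal F$. By homogeneity,
$$|\Lambda(h)|\le\omega\big(\|h\|_{\mathcal F}+\sqrt n\,\|Th\|_2\big).$$
Extend $\Lambda$ from the graph $\{(h,Th)\}$ by Hahn–Banach. This gives $u$ with $\|u\|_2\le\omega\sqrt n$ and $|\Lambda(f)-\langle u,Tf\rangle|\le\omega$ on $\mathcal F$. By (2), the estimator $n^{-1}\sum_iu(Z_i)Y_i$ has bias at most $\omega$ and variance at most $C\omega^2$. ∎

### A.7 Proof of Theorem 9: general bounds and part (i)

Theorem 8, applied to a constant multiple of $\mathcal F$ and to $h\asymp j^{-\beta}\psi_j$ with $j\asymp n^{1/(2\beta+2a)}$, gives the first inequality.

Let $J=\lceil n^{1/(2\beta+2a+1)}\rceil$. Estimate the projection of $Tf$ onto $\operatorname{span}(T\psi_1,\dots,T\psi_J)$ by its empirical coefficients in an orthonormal basis, and invert $T$ on that space. The risk is at most
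$$CJ^a\big(\sqrt{J/n}+J^{-a-\beta}\big)\le CJ^{-\beta}.$$

For the lower bounds we use Fano's inequality [18]. If $N$ hypotheses are $\delta/2$-separated and their pairwise $n$-sample divergences are at most $(\log N)/16$, then the risk is at least a constant times $\delta$.

Let $\delta=cJ^{-\beta}$ with $c$ small. The $\delta$-ball in $\operatorname{span}(\psi_{J+1},\dots,\psi_{2J})$ contains $2^J$ points that are $\delta/2$-separated. They belong to $\mathcal F$ and are bounded by $Cc\le1$. The laws $Y=Th(Z)+N(0,\sigma^2)$ satisfy (2) for small $\sigma$ and $c$. Their $n$-sample divergences are at most $Cn\delta^2J^{-2a}\le Cc^2J$. This gives $R_{\rm mean}(n)\gtrsim J^{-\beta}$.

Now suppose that the $\psi_j$ form a basis. The image under $T$ of the unit ball of $L^2$ is then an ellipsoid with semi-axes $O(j^{-a})$. For every $m\ge0$, it can be covered by at most $2^m$ balls of radius $C(1+m)^{-a}$ [19].

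Every point $h$ of the packing has $\|h^k\|_2\le\delta$ for all $k\ge1$. Apply the covering bound to $T(h^k)$ with $m=J/(4k^2)$. Since $\sum_kJ/(4k^2)<J/2$, the pigeonhole principle leaves at least $2^{J/2}$ points such that any two of them satisfy
$$\|T(h^k)-T(h'^k)\|_2\le C\delta k^{2a}J^{-a}\qquad\text{for all }k\ge1.$$
Lemma 12 with $b=1$ and Parseval's identity give
$$\mathrm{KL}(Q_h\|Q_{h'})\le\sum_{k\ge1}\frac{\|T(h^k)-T(h'^k)\|_2^2}{64^k(k!)^2}\le C\delta^2J^{-2a}.$$
Rescale by $\lambda$ as in Section A.6 and apply Fano's inequality. ∎

### A.8 Proof of Theorem 9(ii)

We first show that a set on which polynomials have small approximate rank has small entropy.

**Lemma 14.** *Let $\varphi$ map a set $\Theta$ into a Euclidean unit ball, let $\mathcal A$ be a space of real functions on $\Theta$ of dimension at most $R$, and let $\tau\in(0,1)$. Suppose that every function $\langle\varphi-c,v\rangle^m$ with $|c|,|v|\le1$ is uniformly within $(\tau/4)^m/(8\sqrt R)$ of an element of $\mathcal A$. Then every $\tau$-separated subset of $\varphi(\Theta)$ has log-cardinality at most $CR^{1/m}\log(16R)\log(4/\tau)$.*

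*Proof.* Put $s=(4R)^{-1/(2m)}$. Consider finitely many points of $\varphi(\Theta)$ in a ball $B(c,r)$, with $|c|\le1$ and $r\ge\tau/2$. We claim that a fraction $1/(16R)$ of them lie in a ball of squared radius $(1-s^2/4)r^2$.

This is clear if half of them lie in $B(c,r/2)$. Otherwise, let $\varphi_1,\dots,\varphi_N$ be those outside that ball. Put $v_i=(\varphi_i-c)/|\varphi_i-c|$ and $G_{ij}=\langle v_i,v_j\rangle^m$. By assumption, $G$ is entrywise within $1/(8\sqrt R)$ of a matrix $G'$ of rank at most $R$. Hence
$$\|G\|_F\ge\frac{\operatorname{tr}G'}{\sqrt R}-\frac N{8\sqrt R}\ge\frac{3N}{4\sqrt R}.$$
Some row $i$ therefore has mean square at least $1/(2R)$. Since $|G_{ij}|\le1$, a fraction $1/(4R)$ of the indices $j$ have $|\langle v_i,v_j\rangle|\ge s$. Half of these inner products share a sign. The corresponding points are within squared distance $(1-s^2/4)r^2$ of $c\pm(rs/2)v_i$, which proves the claim.

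Projecting the new centre onto the unit ball does not increase these distances. Start from $B(0,1)$ and iterate. After at most $1+8s^{-2}\log(2/\tau)$ steps the radius is below $\tau/2$, so at most one point of a $\tau$-separated set remains. ∎

**The design.** Choose an integer $m>2/\kappa$. Put $M=10m^2$ and $\beta=M/2+1$, and let $a\ge3M$. Constants below may depend on $m$ and $a$.

The treatment is $X=(l,u)$. Block $l\ge0$ has probability $\mu_l=(1-2^{-M})2^{-Ml}$. Given $l$, the coordinates $u_j$, $2^l\le j<2^{l+1}$, are independent and uniform on $[-\sqrt3,\sqrt3]$. Let $\psi_j=\mu_l^{-1/2}u_j$ on block $l$, and zero elsewhere. The kernel is bounded by $6$.

Write $\theta_{[l]}$ for the coefficients of $f\in\mathcal F$ in block $l$. On that block, $f=\langle\varphi_l,u\rangle$, where $\varphi_l=\mu_l^{-1/2}\theta_{[l]}$ and $|\varphi_l|\le\sqrt2\,2^{-l}$.

The instrument consists of independent uniform signs $z_j$ and $z_{l,\alpha}$, where $\alpha$ ranges over the multi-indices on block $l$ with $2\le|\alpha|\le m$. Let $L_\alpha$ be the orthonormal product Legendre polynomials. On block $l$, set
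$$\rho_z(x)=1+c_1\sum_jj^{-a}z_j\psi_j(x)+c_12^{-ml}\sum_\alpha z_{l,\alpha}L_\alpha(u).$$
For small $c_1$ we have $1/2\le\rho_z\le3/2$. The marginals are as described, and $T\psi_j=c_1j^{-a}z_j$. Assumptions 1 and 2 hold.

**Screening with the outcome.** Let $d\asymp n^{1/(2\beta+2a+\kappa)}$ be a power of two, and put $\zeta=d^{-2M}$. For $2^l\le d^2$, consider the moments
$$g_{l,\alpha}(f)=\mathbb E\big[Z_{l,\alpha}(Y-f(X))^{|\alpha|}\big].$$
There are $O(d^{2m})$ of them, and by independence they vanish at the true function $f^*$. Let $\widehat\Theta\subset\mathcal F$ be the set on which all their empirical versions are at most $\zeta$ in modulus. Let $\Theta\subset\mathcal F$ be the deterministic set on which all $|g_{l,\alpha}|\le2\zeta$.

Expand the power, and write $f(x)^i$ as an inner product in the $i$-th tensor power of the kernel space. This shows that each uniform sampling error over $\mathcal F$ has second moment $O(1/n)$. Thus $f^*\in\widehat\Theta\subset\Theta$, except on an event of probability at most $Cd^{2m+4M}/n\le Cd^{-2\beta}$.

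**Entropy of $\Theta$.** Let $\mathcal A$ be the space of affine functions of the $\theta_j$ with $j<2d^2$. Its dimension is at most $R=2d^2$. Let $\epsilon_k$ be the largest uniform distance on $\Theta$ from $\mathcal A$ to a function $\mu_l\varphi_l^\alpha$ with $2^l\le d^2$ and $|\alpha|\le k$. Then $\epsilon_1=0$.

For $|\alpha|=k\ge2$, orthogonality of the Legendre polynomials gives
$$g_{l,\alpha}(f)=c_\alpha2^{-ml}\mu_l\varphi_l^\alpha+\mathbb E[Z_{l,\alpha}Y^k]+\sum_{l'}\sum_{1\le|\alpha'|<k}b_{l',\alpha'}\varphi_{l'}^{\alpha'},$$
where $|c_\alpha|$ is bounded below and the $b_{l',\alpha'}$ do not depend on $f$. By (2) and Hölder's inequality,
$$\mathbb E\big[(1+|Y|)^k\,\mathbf 1\{X\text{ in block }l'\}\big]\le C\mu_{l'}^{1-1/M}\le C2^{l'}\mu_{l'}.$$
Up to a constant, this bounds each $|b_{l',\alpha'}|$. Because $f$ is bounded, it also bounds the whole contribution of block $l'$. The blocks with $2^{l'}>d^2$ therefore contribute at most $Cd^2\zeta$ in total.

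Replacing the remaining $O(d^{2m})$ monomials by their affine approximations yields
$$\epsilon_k\le Cd^{4m+2}(\zeta+\epsilon_{k-1}),\qquad\text{and so}\qquad\epsilon_m\le C\zeta d^{4m^2}.$$

If $2\le2^l\le d$, then $\mu_l\ge d^{-M}/2$. Every monomial in $\varphi_l$ of degree at most $m$ is thus within $Cd^{-6m^2}$ of $\mathcal A$. The coefficients of $\langle\varphi_l-c,v\rangle^m$ have absolute sum $O(d^{m/2})$. Lemma 14 therefore applies with $\tau=d^{-3}$ when $d$ is large. The projection of $\Theta$ onto block $l$ has a net of radius $\tau_l=\mu_l^{1/2}d^{-3}$ and log-cardinality $O(d^{2/m}\log^2d)$.

**The estimator.** Let $\bar Y$ be $Y$ clipped at $\pm\log^3n$, and put
$$\tilde\theta_j=\frac{j^a}{c_1n}\sum_iZ_{i,j}\bar Y_i,\qquad\xi_l=\tilde\theta_{[l]}-\theta^*_{[l]}.$$
For every unit vector $v$, the variable $\langle v,\xi_l\rangle$ has sub-Gaussian norm at most $C2^{al}n^{-1/2}\log^3n$. This holds because the $Z_j$ are independent signs, and because (2) gives $\|Y-\bar Y\|_2=O(n^{-1/2})$. We treat three ranges of blocks.

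1. If $2^l>d$, estimate $\theta_{[l]}$ by zero. The total squared error is at most $d^{-2\beta}$.

2. If $2^l\le d^{1-1/(2a)}$, use $\tilde\theta_{[l]}$. The mean squared error per block is at most $Cd^{2a}n^{-1}\log^6n$.

3. Otherwise, use a point nearest to $\tilde\theta_{[l]}$ in the projection of $\widehat\Theta$ onto block $l$, or zero if $\widehat\Theta$ is empty.

In the third range, $\tau_l\le d^{-\beta-1}$. Let $V_l$ be the maximum of $|\langle v,\xi_l\rangle|$ over the unit vectors $v$ pointing from $\theta^*_{[l]}$ to the points of the net. On the event $f^*\in\widehat\Theta\subset\Theta$, the error $D_l=|\hat\theta_{[l]}-\theta^*_{[l]}|$ satisfies
$$D_l^2\le2\langle\xi_l,\hat\theta_{[l]}-\theta^*_{[l]}\rangle\le2D_lV_l+4\tau_l|\xi_l|.$$
Hence $D_l^2\le4V_l^2+4d\tau_l^2+4|\xi_l|^2/d$. By the sub-Gaussian maximal inequality, the right side has expectation at most
$$C\big(d^{2a+2/m}n^{-1}\log^8n+d^{-2\beta-1}\big).$$
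On the complementary event, the total error in the third range is bounded, so it contributes $O(d^{-2\beta})$.

Summing over the $O(\log n)$ blocks and using $2/m<\kappa$, we obtain
$$\mathbb E\|\hat f-f^*\|_2^2\le C\big(d^{-2\beta}+d^{2a+2/m}n^{-1}\log^9n\big)\le Cn^{-2\beta/(2\beta+2a+\kappa)}.\qquad∎$$
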